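\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hess}{Hess}

\title{When One Double Sweep Solves the Helmholtz Equation in a Smooth Medium:
Convex Foliations, Local Dirichlet-to-Neumann Operators, and Analytic LU
Factorizations}
\author{Claude}
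\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sweeping methods solve the Helmholtz equation in one double sweep if their
transmission conditions use exact Dirichlet-to-Neumann (DtN) operators. With
perfectly matched layers (PMLs) in place of these operators, the property is
generally lost in heterogeneous media. We show that it can be recovered by
changing the shape of the subdomains, and we determine when. We work at the
continuous level, in two and three dimensions, for large wavenumbers $k$ and
smooth media that are constant outside a ball.

Suppose the interfaces belong to a foliation that is strictly convex with
respect to the rays. We construct a PML from finitely many Taylor coefficients
of the medium on the interface, and prove that it reproduces the exact DtN
operator in operator norm up to any prescribed power of $1/k$. It can be
reduced to a layer of depth $O(1/k)$ and $O(\log^2k)$ auxiliary functions on
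the interface. One double sweep then has relative error $O(k^{-N})$ for any
prescribed $N$, even with polynomially many, arbitrarily thin subdomains. In
two dimensions, this applies to every such medium without a closed ray.

For nontrapping media we prove a converse. A single double sweep with thin
subdomains and locally computed transmission conditions can be asymptotically
exact for all media near a given one only if the foliation is strictly convex.
In three dimensions there are nontrapping media for which no foliation has
this property.
\end{abstract}

\section{Introduction}

Among the iterative methods for the Helmholtz equation at high frequency, the
sweeping methods are unusual in that they are approximations of a direct
solver. Gander and Zhang \cite{GZ} showed that they are all double sweep
optimized Schwarz methods, or approximate block LU factorizations, and that one
double sweep gives the exact solution if the transmission conditions use the
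Dirichlet-to-Neumann (DtN) operator of the region already swept. That operator
depends on the whole medium in this region. Practical methods replace it by a
perfectly matched layer (PML), which sees only the medium at the interface. The
experiments in \cite[Section~10]{GZ} show how much can be lost by this
replacement in heterogeneous media. This raises a basic question about the
whole class: \emph{for which media, and for which decompositions, can local
transmission conditions preserve convergence in one double sweep?}

We answer this question for smooth media that are constant outside a ball, in
the limit of large wavenumber $k$. Our starting point is that the exactness
theorem in \cite[Section~6]{GZ} needs the DtN operator on only \emph{one} side
of each subdomain. We therefore sweep from the outside inwards, along closed
fronts chosen so that a ray which leaves a front never comes back. We prove the
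following.
\begin{enumerate}
\item On the leaves of a foliation that is strictly convex with respect to the
rays, the exact DtN operator is reproduced up to $O(k^{-N})$, for any $N$, by a
PML built from Taylor coefficients of the medium on the leaf
(Theorem~\ref{thm:dtn}). The estimate is in operator norm, so it includes
glancing and evanescent waves. Beyond a depth $O(1/k)$, the PML needs only
$O(\log^2k)$ unknown functions on the leaf (Proposition~\ref{prop:few}).
\item With these PMLs, one double sweep has relative error $O(k^{-N})$. There
may be up to $k^N$ subdomains, with no lower bound on their thickness, around a
core of radius as small as $k^{-1+\varepsilon}$ (Theorem~\ref{thm:sweep}).
\item In two dimensions, every medium without a closed ray can be swept in this
way (Theorem~\ref{thm:2d}). Caustics and turning rays are allowed, and the
contrast need not be small.
\item For nontrapping media, strict convexity is necessary as well as
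sufficient, if one double sweep with thin subdomains and local transmission
conditions is to work for all media near the given one
(Theorem~\ref{thm:iff}). In three dimensions there are nontrapping media for
which every foliation fails (Proposition~\ref{prop:3d}).
\end{enumerate}

The positive results need no microlocal analysis. Convexity makes the PML
problem coercive. The resulting operators nearly satisfy the Riccati equation
behind the analytic LU factorization of \cite[Section~7]{GZ}. Hence the double
sweep is an \emph{exact} solver for a slightly perturbed equation, and errors
add up over the subdomains instead of multiplying.

All results are at the level of the differential equation. We do not analyze
the discretization of the subdomain problems or the cost of finding the
foliation, and we do not treat discontinuous media.

\section{The Helmholtz equation and the underlying algorithm}\label{sec:setting}

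Let $d\in\{2,3\}$, and let $B$ and $B_2$ be the open balls of radius $1$ and
$2$ about the origin of $\R^d$. A \emph{medium} is a positive function
$n\in C^\infty(\R^d)$ with $n=1$ outside $B$. For $f\in L^2(\R^d)$ vanishing
outside $B$, we seek the outgoing solution of
\begin{equation}\label{eq:pde}
 \mathcal Lu:=-\Delta u-k^2nu=f\ \text{ in }\R^d,\qquad
 \partial_ru-iku=o(r^{(1-d)/2}),\quad r=|x|\to\infty .
\end{equation}
Errors are measured in the norm
$\|u\|_{1,k}^2:=\int_B|\nabla u|^2+k^2|u|^2$. The \emph{rays} are the
solutions of $\gamma''=\frac12\nabla n(\gamma)$ with $|\gamma'|^2=n(\gamma)$.
Up to parametrization, they are the geodesics of the metric
$\mathrm g=n\,dx^2$. The medium is \emph{nontrapping} if no ray stays in
$\overline B$ for all positive times.

\subsection{Foliations}

\begin{definition}
A \emph{foliation} with center $x_0\in B$ is a smooth function $\sigma$ on
$\R^d\setminus\{x_0\}$ without critical points, such that $\sigma=\log|x|$
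outside $B$ and $\sigma=\log|x-x_0|$ near $x_0$. We set
$\sigma(x_0)=-\infty$, $D_s:=\{\sigma<s\}$ and $\Gamma_s:=\{\sigma=s\}$. The
foliation is \emph{strictly convex} for $n$ if $(\sigma\circ\gamma)''>0$
wherever a ray $\gamma$ is tangent to a leaf $\Gamma_s$.
\end{definition}

Thus $D_0=B$, and $D_{s_*}=B_2$ for $s_*:=\log2$. The flow of
$\nabla\sigma/|\nabla\sigma|^2$ identifies $\R^d\setminus\{x_0\}$ with
$\R\times Y$, where $Y=\Gamma_0$ is the unit sphere. In the coordinates
$(s,y)$,
\begin{equation}\label{eq:cyl}
 \int(\nabla u\cdot\nabla\varphi-k^2nu\varphi)\,dx
 =\int\Big(\int_Ya\,\partial_su\,\partial_s\varphi\,dy+R_s(u,\varphi)\Big)ds,
\end{equation}
where
\[
 R_s(u,\varphi):=\int_Y(G\nabla_yu\cdot\nabla_y\varphi-k^2b\,u\varphi)\,dy .
\]
Here $a(s,y)$ and $b(s,y)$ are scalars and $G(s,y)$ is real and symmetric. Only
$b$ depends on the medium, and it is proportional to $n$. Since the flow lines
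are radial near $x_0$, the coefficients $e^{(2-d)s}a$, $e^{(2-d)s}G$ and
$e^{-ds}b$ are uniformly positive, and bounded with all derivatives, on
$(-\infty,s_*]\times Y$.

The rays come from the Hamiltonian $(a\xi_0^2+G\xi\cdot\xi)/b$. At a tangency
$\xi_0=0$, so that $s''=-2(a/b)\,\partial_s(G/b)\xi\cdot\xi$. Near $x_0$ we
have $\partial_s(G/b)=(-2+O(e^s))G/b$. Hence $\sigma$ is strictly convex if and
only if, for some $\alpha>0$,
\begin{equation}\label{eq:convex}
 \partial_s(G/b)\le-4\alpha\,G/b\qquad\text{on }(-\infty,s_*]\times Y .
\end{equation}

\subsection{The double sweep}

Let $V:=H^{1/2}(Y)$, and let $\pr\cdot\cdot$ be the bilinear pairing between
$V'$ and $V$. The exact DtN operator $\Lambda_s:V\to V'$ is
$\Lambda_sg:=-a\,\partial_sv|_{\Gamma_s}$, where $v$ is the outgoing solution
of $\mathcal Lv=0$ outside $D_s$ with trace $g$.

Choose levels $0=s_0>s_1>\dots>s_{J-1}$. The subdomains are the shells
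$\Omega_j:=D_{s_{j-1}}\setminus\overline{D_{s_j}}$ for $j<J$, and the core
$\Omega_J:=D_{s_{J-1}}$.

\begin{algorithm}[Double sweep]\label{alg}
Let transmission operators $P_{s_j}:V\to V'$ be given, and set $\lambda_0:=0$.

\emph{Forward sweep.} For $j=1,\dots,J$, solve
\[
 \mathcal Lv_j=f\ \text{ in }\Omega_j,\qquad
 (a\partial_s+P_{s_{j-1}})v_j=\lambda_{j-1}\ \text{ on }\Gamma_{s_{j-1}},\qquad
 v_j=0\ \text{ on }\Gamma_{s_j},
\]
and set $\lambda_j:=a\partial_sv_j|_{\Gamma_{s_j}}$. For $j=J$ there is no
inner boundary.

\emph{Backward sweep.} Set $\tilde u_J:=v_J$. For $j=J-1,\dots,1$, let
$\tilde u_j$ solve the same problem as $v_j$, but with
$\tilde u_j=\tilde u_{j+1}$ on $\Gamma_{s_j}$. The output is
$\tilde u:=\tilde u_j$ in $\Omega_j$.
\end{algorithm}

This is the double sweep optimized Schwarz method of \cite{GZ} with zero
initial guess, in the form that corresponds to the block LU factorization and
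to the sweeping preconditioner of \cite{EY2}. If $P_s=\Lambda_s$, then
$\tilde u=u$.

\section{Sweeping solvers, absorbing layers, and convexity}

Exact DtN transmission conditions go back to \cite{NRS}. Their approximations
led to the analytic incomplete LU preconditioner \cite{GN}, the sweeping
preconditioners \cite{EY1,EY2}, source transfer \cite{CX}, and the methods of
\cite{Stolk,ZD}. Engquist and Ying \cite{EY1} already stressed that the order
of elimination matters. The damage done by reflections is documented in
\cite{GZ,PHL}.

The convergence theory in \cite{CX} is for constant media. For variable media,
the strongest result we know is that of Galkowski, Gong, Graham, Lafontaine and
Spence \cite{GGGLS}. For a smooth nontrapping medium, and a Cartesian
decomposition with overlaps and PMLs that are fixed as $k\to\infty$, they
obtain the error $O(k^{-\infty})$ after a number of iterations determined by
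the rays and the decomposition. Their theorem on a single double sweep is for
constant wave speed. The recent treatment in \cite{XYGGZ} of decompositions
that are refined with $k$ assumes uniform contraction. The high frequency PML
estimates in \cite{GLS,AGS} concern layers placed outside the scatterer.

Several of our tools come from other areas. Complex scaling that starts on a
strictly convex boundary, and the rotated Airy operator which it produces, were
used to study resonances by Harg\'e and Lebeau \cite{HL} and by Sj\"ostrand and
Zworski \cite{SZ}. The microlocal nature of the DtN operator outside a convex
obstacle is known from the parametrices of Melrose and Taylor \cite{Mel,Tay}.
The Riccati equation for DtN operators is the subject of \cite{HR}. Convex
foliations are the basis of layer stripping in travel time tomography
\cite{UV,PSUZ}, and their existence in two dimensions is due to Betel\'u,
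Gulliver and Littman \cite{BGL}. What is new here, to our knowledge, is that a
local layer realizes the DtN operators of a variable medium uniformly along a
whole foliation, and the resulting characterization of convergence in one
double sweep.

\section{Notation and stability}

Until the end of Section~\ref{sec:one}, $\sigma$ is strictly convex for $n$,
except in the statement and proof of Theorem~\ref{thm:2d}. We fix
$0<\varepsilon\le\frac13$ and an integer $M$, which will be the Taylor degree.
We consider the leaves with
\[
 s_{\min}:=-(1-\varepsilon)\log k\le s\le s_*,
\]
and we put
\[
 \kappa:=ke^s\in[k^\varepsilon,2k],\qquad \eta:=k^{-\varepsilon^2M}.
\]
The number $\kappa$ is the wavenumber in units of the size of the leaf.

We write $F\lesssim F'$ if $F\le Ck^pF'$ for all $k\ge k_0$, where $p$ is an
\emph{absolute} constant. The constants $C$ and $k_0$ may depend on
$n,\sigma,\varepsilon,M$, but on nothing else. We always take $M$ so large
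that $k^p\eta\to0$ for the finitely many exponents $p$ that occur. Sobolev
norms are unweighted unless marked otherwise. On $\{s_{\min}\le s\le s_*\}$,
the $H^1$ norms in the variables $x$ and $(s,y)$ are equivalent in the sense
of $\lesssim$.

For $s\le0$ let $A_s:=B_2\setminus\overline{D_s}$, let $A_{-\infty}:=B_2$, and
define
\[
 \fa_s(u,\varphi):=\int_{A_s}(\nabla u\cdot\nabla\varphi-k^2nu\varphi)\,dx
 +\pr{\Lambda_{s_*}u}{\varphi}_{\Gamma_{s_*}} .
\]
This bilinear form is symmetric. If $v$ is the outgoing solution with trace $g$
on $\Gamma_s$, then $\fa_s(v,\varphi)=\pr{\Lambda_sg}{\varphi}_{\Gamma_s}$.

\begin{lemma}\label{lem:stab}
Let $s\in[s_{\min},0]$ or $s=-\infty$, and let $k$ be large. For every $g\in V$
and every bounded functional $\ell$ on $H^1(A_s)$, there is a unique
$u\in H^1(A_s)$ with trace $g$ on $\Gamma_s$ such that
$\fa_s(u,\varphi)=\ell(\varphi)$ for all $\varphi$ vanishing on $\Gamma_s$. It
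satisfies $\|u\|_{H^1}\lesssim\|\ell\|+\|g\|_V$. For $s=-\infty$ the conditions
on $\Gamma_s$ are omitted.
\end{lemma}

\begin{proof}
We use a Morawetz multiplier. First let $g=0$ and $\ell(\varphi)=\int f\varphi$
with $f\in L^2(A_s)$. Put $\psi=F(\sigma)$, where $F'>0$, $F''\ge2F'$,
$F(s)=e^{2s}$ for very negative $s$, and $F''/F'$ is large on the compact range
of $s\le s_*$ where $e^{2\sigma}$ is not known to be convex, and at $s=s_*$.
The function $|x-x_0|^2$ is strictly $\mathrm g$-convex near $x_0$, and
$\Hess_{\mathrm g}\sigma$ is positive on the tangent spaces of the leaves.
Therefore
$\Hess_{\mathrm g}\psi=F'\Hess_{\mathrm g}\sigma+F''d\sigma\otimes d\sigma$ is
positive definite on $\overline{B_2}$.

Let $X=\nabla\psi/n$ and $2\beta=\dv(nX)/n-c_0$, with a small $c_0>0$. Multiply
the equation by $X\cdot\nabla\bar u+\beta\bar u$ and integrate by parts:
\begin{multline*}
 \int_{A_s}\Big(\tfrac2n\Hess_{\mathrm g}\psi(\nabla u,\nabla\bar u)
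 -c_0|\nabla u|^2+c_0k^2n|u|^2+2\re(\bar u\,\nabla\beta\cdot\nabla u)\Big)\\
 =2\re\int_{A_s}f\,(X\cdot\nabla\bar u+\beta\bar u)
 -\int_{\Gamma_s}|X||\nabla u|^2
 +\int_{\partial B_2}\Big(|X|\big(|u_r|^2-|\nabla_Tu|^2+k^2|u|^2\big)
 +2\beta\re(\bar uu_r)\Big).
\end{multline*}
On $\partial B_2$, the functions $|X|$ and $\beta$ are constant, and
$2\beta\ge|X|$ if $F''\ge5F'$ there and $c_0$ is small. By
\cite[Lemma~2.1]{CWM}, outgoing solutions satisfy
\[
 \re\int_{\partial B_2}\bar uu_r\le0,\qquad
 \int_{\partial B_2}\big(|u_r|^2-|\nabla_Tu|^2+k^2|u|^2+\re(\bar uu_r)\big)
 \le2k\im\int_{\partial B_2}\bar uu_r .
\]
Green's formula gives $\im\int_{\partial B_2}\bar uu_r=-\im\int f\bar u$. For
large $k$ we absorb the term with $\nabla\beta$ and obtain
$\|\nabla u\|+k\|u\|\le C\|f\|$ in $L^2(A_s)$, uniformly in $s$. Existence
follows from the Fredholm alternative.

For general data, subtract an extension of $g$, and then subtract the solution
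$u_1$ of the problem with the coercive form $\fa_s(u,\varphi)+2k^2\int nu\varphi$.
What remains has the $L^2$ source $2k^2nu_1$.
\end{proof}

By a Neumann series, the lemma remains true if $\fa_s$ is perturbed by a form
of norm $\lesssim\eta$. The DtN operator on $\Gamma_s$ then changes by
$\lesssim\eta$. We use this repeatedly.

\section{Transmission conditions from Taylor coefficients}

Fix a leaf $\Gamma_s$, and put
\[
 a_s(z):=\sum_{j=0}^M\partial_s^ja(s,\cdot)\frac{z^j}{j!},\qquad z\in\C .
\]
Define $G_s(z)$ and $b_s(z)$ in the same way. Let $\zeta:=e^{i\pi/4}$. A
\emph{contour} is a smooth map $z:[0,T]\to\C$ with $z(0)=0$,
$|z'-\zeta|\le\frac1{10}$ and $|z''|\le1$. The PML along the contour is the
symmetric bilinear form
\[
 q_s(w,\varphi):=\int_0^T\!\!\int_Y\Big(\frac{a_s(z)}{z'}w_t\varphi_t
 +z'G_s(z)\nabla_yw\cdot\nabla_y\varphi-k^2z'b_s(z)w\varphi\Big)dy\,dt .
\]
We consider it on $\W:=\{w\in H^1((0,T)\times Y):w(T)=0\}$, and we let $\W_0$
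be the subspace on which also $w(0)=0$. In this section $\|\cdot\|$ is the norm
of $L^2((0,T)\times Y)$. We use the energy and the multiplier
\[
 E(w):=\int_0^T\!\!\int_Y|w_t|^2+(t+\kappa^{-2/3})\big(|\nabla_yw|^2+\kappa^2|w|^2\big),
 \qquad \mu:=\frac{e^{2\alpha z}}{z'\,e^{-ds}b_s(z)} .
\]

\begin{lemma}[Convexity gives coercivity]\label{lem:coer}
There are $T_0\in(0,\frac12]$ and $c>0$ such that, for large $k$, all
$s\in[s_{\min},s_*]$, all $T\le T_0$ and all contours,
\[
 |q_s(w,\mu\bar w)|\ge c\,e^{(d-2)s}E(w),\qquad w\in\W .
\]
\end{lemma}

\begin{proof}
Write $\hat a=e^{(2-d)s}a_s(z)$, $\hat G=e^{(2-d)s}G_s(z)$ and
$\hat b=e^{-ds}b_s(z)$. For small $T_0$, the multiplier $\mu$, its inverse and
its first derivatives are uniformly bounded. We have
$e^{(2-d)s}q_s(w,\mu\bar w)=Q+Q_0$, where
\[
 Q=\int_0^T\!\!\int_Ye^{2\alpha z}\Big(\frac{\hat a}{z'^2\hat b}|w_t|^2
 +\frac{\hat G}{\hat b}\nabla_yw\cdot\nabla_y\bar w-\kappa^2|w|^2\Big),\qquad
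 |Q_0|\le C(\|w_t\|+\|\nabla_yw\|)\|w\| .
\]
The definition of $E$ gives $|Q_0|\le C\kappa^{-1/3}E(w)$.

For a contour, $\im z\ge t/2$ and $\im z'^{-2}\le-\frac12$. Moreover
\[
 e^{2\alpha z}\frac{\hat G}{\hat b}
 =e^{2s}\Big(\frac Gb+z\,(\partial_s+2\alpha)\frac Gb\Big)(s,y)+O(t^2).
\]
By \eqref{eq:convex}, the imaginary part of this matrix is at most $-ct$ for
small $T_0$. Also $\im e^{2\alpha z}\ge ct$. So the three terms of $Q$ have
imaginary parts of the same sign, and
\begin{align*}
 -\im Q&\ge c\big(\|w_t\|^2+\|t^{1/2}\nabla_yw\|^2+\kappa^2\|t^{1/2}w\|^2\big),\\
 \re Q&\ge c\|\nabla_yw\|^2-C\big(\|w_t\|^2+\kappa^2\|w\|^2\big).
\end{align*}
On the half line, $\int|h|^2\le C\int(|h'|^2+t|h|^2)$. Extending $w$ by zero
and rescaling $t$ by $\kappa^{2/3}$, we obtain
\[
 \kappa^{4/3}\|w\|^2\le C\big(\|w_t\|^2+\kappa^2\|t^{1/2}w\|^2\big).
\]
Hence $-\im Q+c_1\kappa^{-2/3}\re Q\ge cE(w)$ for a small constant $c_1>0$.
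Since $\kappa\ge k^\varepsilon$, the term $Q_0$ is absorbed.
\end{proof}

From now on
\begin{equation}\label{eq:T}
 \kappa^{-2/3+\varepsilon}\le T\le T_0 .
\end{equation}
Multiplication by $\mu$ is an isomorphism of $\W_0$. By the Lax--Milgram lemma,
each $g\in V$ therefore has a unique extension $w_g\in\W$ with $w_g(0)=g$ and
$q_s(w_g,\varphi)=0$ for all $\varphi\in\W_0$, and
$\|w_g\|_{H^1}\lesssim\|g\|_V$. Unless we say otherwise, the contour is
$z=\zeta t$.

\begin{definition}
The \emph{Taylor PML operator} $P_s^T:V\to V'$ is defined by
\[
 \pr{P_s^Tg}{\varphi(0)}=q_s(w_g,\varphi),\qquad\varphi\in\W,
\]
that is, $P_s^Tg=-\zeta^{-1}a\,\partial_tw_g(0)$. We write $P_s:=P_s^{T_0}$.
\end{definition}

This operator is symmetric, and it depends on the medium only through its
derivatives of order at most $M$ on $\Gamma_s$. The next lemma explains why the
Taylor remainder does not matter. We write $|Dw|:=|w_t|+|\nabla_yw|+|w|$.

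\begin{lemma}\label{lem:decay}
We have $\|t^MDw_g\|\lesssim\kappa^{-2M/3}\|g\|_V$. Consequently
$\|(t/T)^MDw_g\|\lesssim\eta\|g\|_V$.
\end{lemma}

\begin{proof}
Let $w=w_g$, $\chi=t^j$ with $1\le j\le M$, and $W=\chi w$. Then
$\mu\chi^2\bar w\in\W_0$, so
\[
 0=q_s(w,\mu\chi^2\bar w)=q_s(W,\mu\overline W)
 +\zeta^{-1}\!\int_0^T\!\!\int_Ya_s(\zeta t)
 \big(\chi'\mu\bar wW_t-\chi'w(\mu\overline W)_t-\chi'^2\mu|w|^2\big).
\]
Lemma~\ref{lem:coer} gives $E(t^jw)\le Cj^2\|t^{j-1}w\|^2$. Since
$\kappa^{4/3}\|t^jw\|^2\le E(t^jw)$, induction yields
$\|t^jw\|\le C_j\kappa^{-2j/3}\|w\|$. The same energy bound with $j=M$ then
gives $\|t^MDw\|\le C_M\kappa^{1-2M/3}\|w\|$. Finally,
$(\kappa^{2/3}T)^{-M}\le\kappa^{-\varepsilon M}\le\eta$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $\tilde q$ be obtained from $q_s$ by changing $a_s$, $G_s$ and $b_s$ by
$O(t^M)$. Suppose $W\in H^1((0,T)\times Y)$ and $h\in V'$ satisfy
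$\tilde q(W,\varphi)=\pr h{\varphi(0)}$ for all $\varphi\in\W$. Then
$\|h-P_s^TW(0)\|_{V'}\lesssim\eta\|W\|_{H^1}$.
\end{lemma}

\begin{proof}
Let $\chi(t)=1$ on $[0,T/2]$, $\chi(T)=0$ and $|\chi'|\le C/T$. For $g\in V$,
symmetry gives $\pr{P_s^TW(0)}g=q_s(\chi W,w_g)$. Hence
\[
 \pr{h-P_s^TW(0)}g=(\tilde q-q_s)(W,w_g)+q_s((1-\chi)W,w_g).
\]
Both terms are $\lesssim\|W\|_{H^1}\|(t/T)^MDw_g\|$, and
Lemma~\ref{lem:decay} applies.
\end{proof}

On the outermost leaf the exact solution can be continued analytically, which
gives the initial condition for the Riccati equation.

\begin{lemma}\label{lem:sphere}
We have $\|P_{s_*}-\Lambda_{s_*}\|_{V\to V'}\lesssim\eta$.
\end{lemma}

\begin{proof}
By density, let $g$ be a finite sum of spherical harmonics. The outgoing
solution outside $B_2$ with trace $g$ has radial factors
$r^{1-d/2}H^{(1)}_\nu(kr)$ with $\nu\ge0$. Let $W(t,y)$ be its value at
$r=2e^{\zeta t}$, $0\le t\le2T_0$. By \cite[Lemma~2.2]{CL},
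$|H^{(1)}_\nu(z)|\le|H^{(1)}_\nu(\Theta)|$ whenever $z$ lies in the first
quadrant and $0<\Theta\le|z|$. Therefore
$\|W(t)\|_{L^2(Y)}\le C\|g\|_{L^2(Y)}$.

The function $W$ solves the PML equation with the exact coefficients, which are
exponentials in $s$, in place of their Taylor polynomials. For small $T_0$ this
equation is strongly elliptic, so the Caccioppoli inequality gives
$\|W\|_{H^1((0,T_0)\times Y)}\lesssim\|g\|_V$. Its conormal derivative at $t=0$
is $\Lambda_{s_*}g$. Now apply Lemma~\ref{lem:comp}.
\end{proof}

\section{The analytic LU factorization}

The exact DtN operators formally satisfy the Riccati equation
$\partial_s\Lambda_s=\Lambda_sa^{-1}\Lambda_s-R_s$. The operators $P_s$ are
computed on each leaf separately, with no information passed from one leaf to
the next. Nevertheless, they almost satisfy the same equation.

\begin{theorem}\label{thm:ric}
For $s\in[s_{\min},s_*]$, large $k$, and smooth $g,g^\sharp$,
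\begin{equation}\label{eq:ric}
 \pr{(\partial_sP_s)g}{g^\sharp}
 =\pr{a^{-1}P_sg}{P_sg^\sharp}-R_s(g,g^\sharp)+e_s(g,g^\sharp),\qquad
 |e_s(g,g^\sharp)|\lesssim\eta\|g\|_V\|g^\sharp\|_V .
\end{equation}
\end{theorem}

\begin{proof}
Let $w=w_g$ and $w^\sharp=w_{g^\sharp}$. By elliptic regularity they are smooth
in $(s,t,y)$. Since $\partial_sw$ and $\partial_sw^\sharp$ lie in $\W_0$, we
have $\pr{(\partial_sP_s)g}{g^\sharp}=(\partial_sq_s)(w,w^\sharp)$. For a
Taylor polynomial,
\[
 \partial_sa_s(z)-\partial_za_s(z)=\partial_s^{M+1}a\,\frac{z^M}{M!},
\]
and likewise for $G_s$ and $b_s$. On the contour,
$\partial_z=\zeta^{-1}\partial_t$. Write $\mathsf a,\mathsf G,\mathsf b$ for
the Taylor polynomials evaluated at $\zeta t$, and define
\begin{align*}
 K(t)&:=\int_Y\big(\zeta^{-2}\mathsf a_tw_tw^\sharp_t
 +\mathsf G_t\nabla_yw\cdot\nabla_yw^\sharp-k^2\mathsf b_tww^\sharp\big),\\
 I(t)&:=\int_Y\big(\zeta^{-2}\mathsf aw_tw^\sharp_t
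 -\mathsf G\nabla_yw\cdot\nabla_yw^\sharp+k^2\mathsf bww^\sharp\big).
\end{align*}
Then $(\partial_sq_s)(w,w^\sharp)=\int_0^{T_0}K\,dt$, up to an error
$\lesssim\|t^MDw\|\|Dw^\sharp\|$.

Both $w$ and $w^\sharp$ satisfy
$\zeta^{-2}(\mathsf aw_t)_t=-\dv_y(\mathsf G\nabla_yw)-k^2\mathsf bw$.
Differentiating $I$ and using this equation gives $I'=-K$. With the cutoff
$\chi$ from Lemma~\ref{lem:comp},
\[
 \int_0^{T_0}K\,dt=I(0)+\int_0^{T_0}\big(\chi'I+(1-\chi)K\big)dt .
\]
The last integrand vanishes for $t<T_0/2$, so this integral is also
$\lesssim\|t^MDw\|\|Dw^\sharp\|$. Finally,
$I(0)=\pr{a^{-1}P_sg}{P_sg^\sharp}-R_s(g,g^\sharp)$.
Lemma~\ref{lem:decay} bounds the errors.
\end{proof}

\begin{remark}
If we identify forms with operators, \eqref{eq:ric} says that
\[
 -\partial_sa\partial_s+R_s=-(\partial_s-P_sa^{-1})(a\partial_s+P_s)+e_s .
\]
This is the analytic LU factorization of \cite[Section~7]{GZ}, with factors
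that are determined locally and with a remainder that is negligible in all
directions of propagation.
\end{remark}

A small residual in the Riccati equation does not by itself give a small error,
since a direct Gronwall argument would lose a factor that is exponential in a
power of $k$. We use the stability of the Helmholtz problem instead.

\begin{theorem}\label{thm:dtn}
Let $\sigma$ be strictly convex for $n$, let $0<\varepsilon\le\frac13$ and
$N\ge1$. There are $M,T_0,k_0,C$ such that
\[
 \|P_s^T-\Lambda_s\|_{V\to V'}\le Ck^{-N}
\]
for all $k\ge k_0$, all $s\in[s_{\min},0]$, and all $T$ satisfying
\eqref{eq:T}.
\end{theorem}

\begin{proof}
It is enough to prove the bound $\lesssim\eta$ and then choose $M$ large.
Lemma~\ref{lem:comp}, applied to the PML solution of thickness $T_0$ restricted
to $(0,T)$, shows that $\|P_s^T-P_s\|\lesssim\eta$. So let $T=T_0$, and fix a
level $\underline s\in[s_{\min},0]$. Primes denote $\partial_s$, and $L^2V$
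means $L^2(\underline s,s_*;V)$.

\emph{Step 1: a one-way problem.} For fixed $k$, and $T_0$ small,
\[
 \re\pr{P_sh}{a^{-1}\bar h}=\re q_s\big(w_h,a(s,\cdot)^{-1}\bar w_h\big)
 \ge c_k\|w_h\|_{H^1}^2-C_k\|w_h\|_{L^2}^2 .
\]
By compactness and uniqueness for the PML problem,
$\|w_h\|_{L^2}\le\delta\|w_h\|_{H^1}+C_{\delta,k}\|h\|_{L^2(Y)}$ for every
$\delta>0$, uniformly for $s\in[\underline s,s_*]$. Thus $a^{-1}P_s$ satisfies
a G{\aa}rding inequality on $V\subset L^2(Y)\subset V'$. By Lions' theorem
\cite[Chapter~3]{LM}, for each $g^\sharp\in V$ the parabolic problem
\[
 p'+a^{-1}P_sp=0,\qquad p(\underline s)=g^\sharp,
\]
has a solution $p\in L^2V$ with $p'\in L^2V'$. We use no quantitative
information from this step.

\emph{Step 2: a duality identity.} Let $g$ be smooth and
$F\in C_c^\infty((\underline s,s_*)\times Y)$. Let $v$ solve
\[
 -(av')'+R_sv=F,\qquad v(\underline s)=g,\qquad (av'+P_{s_*}v)(s_*)=0 .
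\]
By Lemmas~\ref{lem:stab} and \ref{lem:sphere}, $v$ exists, and Green's formula
gives
\begin{equation}\label{eq:vbound}
 \|v\|_{L^2V}+\|av'(\underline s)\|_{V'}\lesssim\|F\|_{L^2V'}+\|g\|_V .
\end{equation}
Together with its PML extension beyond $s_*$, the function $v$ solves a
strongly elliptic transmission problem with coefficients that are smooth on
each side. Tangential difference quotients show that $v$ is smooth on
$[\underline s,s_*]\times Y$. Hence $\omega:=av'+P_sv$ is smooth, and
$\omega(s_*)=0$. By \eqref{eq:ric} and the symmetry of $P_s$,
\[
 \pr{\omega'}h=\pr{a^{-1}\omega}{P_sh}+e_s(v,h)-\pr Fh
\]
for smooth $h$, and by density for all $h\in V$. Therefore
$\frac d{ds}\pr\omega p=e_s(v,p)-\pr Fp$, and
\begin{equation}\label{eq:dual}
 \pr{\omega(\underline s)}{g^\sharp}
 =\int_{\underline s}^{s_*}\big(\pr Fp-e_s(v,p)\big)ds .
\end{equation}

\emph{Step 3: stability of the one-way problem.} Take $g=0$, so that
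$\omega(\underline s)=av'(\underline s)$. By \eqref{eq:vbound} and
\eqref{eq:dual},
\[
 \Big|\int\pr Fp\,ds\Big|\lesssim\|F\|_{L^2V'}
 \big(\|g^\sharp\|_V+\eta\|p\|_{L^2V}\big).
\]
Taking the supremum over $F$ and absorbing the last term, we get
$\|p\|_{L^2V}\lesssim\|g^\sharp\|_V$.

\emph{Step 4: conclusion.} Take $F=0$. Then \eqref{eq:dual} gives
$\|av'(\underline s)+P_{\underline s}g\|_{V'}\lesssim\eta\|g\|_V$. The problem
for $v$ is the exact exterior problem with $\Lambda_{s_*}$ replaced by
$P_{s_*}$. By Lemmas~\ref{lem:stab} and \ref{lem:sphere},
$\|av'(\underline s)+\Lambda_{\underline s}g\|_{V'}\lesssim\eta\|g\|_V$.
Subtracting the two estimates proves the claim.
\end{proof}

The variable $t$ is artificial, so the cost of the PML is measured by its
number of unknowns rather than by $T$. Let $T=T_0$ and
$\tau:=\log(t/(T-t))$. Let $\W^m$ consist of the functions in $\W$ that vanish
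for $t\ge T/2$ and that, for $1/\kappa\le t\le T/2$, are polynomials of degree
at most $m$ in $\tau$ with coefficients in $H^1(Y)$. They are unrestricted for
$t<1/\kappa$, which corresponds to a physical depth $O(1/k)$. Define
$w_g^m\in\W^m$ by
\[
 w_g^m(0)=g,\qquad q_s(w_g^m,\mu\varphi)=0\quad\text{for all }\varphi\in\W^m\cap\W_0,
\]
and set $P_s^{(m)}g:=-\zeta^{-1}a\,\partial_tw_g^m(0)$. This problem is well
posed by Lemma~\ref{lem:coer}. Its solution satisfies the PML equation for
$t<1/\kappa$, so the conormal derivative is defined in $V'$.

\begin{proposition}\label{prop:few}
Theorem~\ref{thm:dtn} also holds for $P_s^{(m)}$ with
$m=\lceil C_1\log^2k\rceil$, where $C_1$ depends on $n,\sigma,\varepsilon,N$.
\end{proposition}

\begin{proof}
Let $w=w_g$ with $\|g\|_V=1$. The map
\[
 \Phi_\xi(t):=\frac{e^\xi t}{1+(e^\xi-1)t/T}
\]
is the translation $\tau\mapsto\tau+\xi$. For small real $\xi$, a change of
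variable shows that $w\circ\Phi_\xi$ is the PML solution with trace $g$ along
the contour $\zeta\Phi_\xi$. For complex $\xi$ in a fixed small disc,
$\zeta\Phi_\xi$ is still a contour, and the form depends holomorphically on
$\xi$. By Lemma~\ref{lem:coer}, $\xi\mapsto w\circ\Phi_\xi$ extends to that
disc as a holomorphic $H^1$-valued function of norm $\lesssim1$. Cauchy's
estimates give $\|\partial_\tau^jw\|_{H^1}\lesssim C^jj!$, uniformly in $j$.

The range $1/\kappa\le t\le T/2$ is a $\tau$-interval of length $O(\log k)$. By
the Sobolev inequality in $\tau$, the $H^1(Y)$-valued function $w$ extends
holomorphically to a complex neighborhood of fixed width of this interval, with
norm $\lesssim1$. This neighborhood contains a Bernstein ellipse of parameter
$1+c/\log k$. So the Chebyshev truncation of degree $m$ approximates $w$ and
$\partial_\tau w$ uniformly, with error $\lesssim\eta$, if $C_1$ is large.

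By Lemma~\ref{lem:decay}, $\|w\|_{H^1((T/4,T)\times Y)}\lesssim\eta$.
Interpolating with the bound for $\partial_\tau w$ gives
$\|w(T/2)\|_{H^1(Y)}\lesssim\eta^{1/2}$. Add an affine function of $\tau$ to
the truncation, so that it equals $w$ at $t=1/\kappa$ and vanishes at $T/2$.
Continue it by $w$ for $t<1/\kappa$ and by zero for $t>T/2$. The result lies in
$\W^m$, has trace $g$, and differs from $w$ by $\lesssim\eta^{1/2}$ in $H^1$.

C\'ea's lemma and Lemma~\ref{lem:coer} now give
$\|w-w_g^m\|_{H^1}\lesssim\eta^{1/2}$. Testing with functions supported in
$t<1/\kappa$, we obtain $\|P_s^{(m)}-P_s\|\lesssim\eta^{1/2}$. It remains to
take $M$ large.
\end{proof}

\section{Convergence in one double sweep}\label{sec:one}

\begin{theorem}\label{thm:sweep}
Let $\sigma$ be strictly convex for $n$, let $0<\varepsilon\le\frac13$ and
$N\ge1$. There are $M,T_0,C_1,k_0,C$ with the following property. Let
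$k\ge k_0$, and choose any levels
\[
 0=s_0>s_1>\dots>s_{J-1}\ge-(1-\varepsilon)\log k,\qquad J\le k^N .
\]
On each interface use either $P_s^T$ with $T$ as in \eqref{eq:T}, or
$P_s^{(m)}$ with $m=\lceil C_1\log^2k\rceil$. Then all subdomain problems in
Algorithm~\ref{alg} are well posed, and for every source $f$,
\[
 \|u-\tilde u\|_{1,k}\le Ck^{-N}\|u\|_{1,k} .
\]
The constants can be chosen uniformly for all media in a
$C^\infty$ neighborhood of $n$.
\end{theorem}

\begin{proof}
We abbreviate $\Gamma_{s_j}$, $\Lambda_{s_j}$ and the chosen transmission
operators by $\Gamma_j$, $\Lambda_j$ and $P_j$, and we put $s_J=-\infty$. By
Theorem~\ref{thm:dtn} and Proposition~\ref{prop:few}, we may assume
$\|P_j-\Lambda_j\|\le Ck^{-N'}$ with $N'$ as large as we wish. Define
\[
 \fc_j(v,\varphi):=\int_{\Omega_j}(\nabla v\cdot\nabla\varphi-k^2nv\varphi)
 +\pr{P_{j-1}v}\varphi_{\Gamma_{j-1}},\qquad
 \ell_j(\varphi):=\int_{\Omega_j}f\varphi+\pr{\lambda_{j-1}}\varphi_{\Gamma_{j-1}} .
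\]

Extend a function on $\Omega_j$ by the outgoing solution outside
$\Gamma_{j-1}$. The $j$-th subdomain problem then becomes a problem on
$A_{s_j}$ with the form
\[
 \fa_{s_j}(v,\varphi)+\pr{(P_{j-1}-\Lambda_{j-1})v}\varphi_{\Gamma_{j-1}} .
\]
The set $A_{s_j}$ contains the collar $s_{j-1}<s<s_{j-1}+\log2$. So the trace
map onto $\Gamma_{j-1}$ has norm $\lesssim1$, however thin $\Omega_j$ is. By
Lemma~\ref{lem:stab}, the subdomain problem is well posed.

For $1\le j<J$, let $H_jg$ be its solution with trace $g$ on $\Gamma_j$ and all
other data zero. Define the Schur complement $S_j$ by
$\pr{S_jg}\varphi_{\Gamma_j}=\fc_j(H_jg,\varphi)$. This is the DtN operator of
the perturbed problem on $A_{s_j}$, so $\|S_j-\Lambda_j\|\lesssim k^{-N'}$.
With $S_0:=\Lambda_0$, we conclude that
\begin{equation}\label{eq:SP}
 \|P_j-S_j\|_{V\to V'}\lesssim k^{-N'},\qquad0\le j<J .
\end{equation}

In weak form, the forward sweep reads
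$\fc_j(v_j,\varphi)=\ell_j(\varphi)-\pr{\lambda_j}\varphi_{\Gamma_j}$ for all
$\varphi\in H^1(\Omega_j)$. The backward sweep gives
$\tilde u_j=v_j+H_j(\tilde u|_{\Gamma_j})$. Hence
\[
 \fc_j(\tilde u_j,\varphi)=\ell_j(\varphi)-\pr{\lambda_j}\varphi_{\Gamma_j}
 +\pr{S_j\tilde u}\varphi_{\Gamma_j},
\]
where the last two terms are absent for $j=J$. The output $\tilde u$ has no
jumps across the interfaces. Extend it outside $B$ as an outgoing solution, and
sum over $j$. The terms with $\lambda_j$ cancel, and we find
\[
 \fa_{-\infty}(\tilde u,\varphi)
 +\sum_{j=0}^{J-1}\pr{(P_j-S_j)\tilde u}\varphi_{\Gamma_j}
 =\int f\varphi=\fa_{-\infty}(u,\varphi),\qquad\varphi\in H^1(B_2).
\]
Thus $\tilde u$ is the exact solution of a perturbed problem. By \eqref{eq:SP}
and Lemma~\ref{lem:stab},
\[
 \|u-\tilde u\|_{H^1(B_2)}\lesssim Jk^{-N'}\|\tilde u\|_{H^1(B_2)} .
\]
For large $N'$ we may replace $\tilde u$ by $u$ on the right. Moreover
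$\|u\|_{H^1(B_2)}\lesssim\|u\|_{1,k}$ by Lemma~\ref{lem:stab} with $s=0$. This
gives the estimate.

All constants depend on $n$ only through a positive lower bound, the number
$\alpha$ in \eqref{eq:convex}, and bounds for finitely many derivatives. These
are uniform near $n$.
\end{proof}

In two dimensions, the hypothesis on the foliation can be replaced by a
hypothesis on the medium alone.

\begin{theorem}\label{thm:2d}
Let $d=2$, and let $n$ be a medium without a closed ray, for example a
nontrapping medium. Then there is a foliation $\sigma$ for which the conclusion
of Theorem~\ref{thm:sweep} holds for every $\varepsilon\in(0,\frac13]$ and
$N\ge1$.
\end{theorem}

\begin{proof}
A compact Riemannian surface with strictly convex boundary and no closed
geodesic in its interior carries a smooth function with positive definite
Hessian. This is proved in \cite{BGL} by curve shortening flow; see also
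\cite[Lemma~2.2]{PSUZ}. Let $\psi$ be such a function on
$(\overline B,\mathrm g)$. We normalize it using regularized maxima, which
preserve smoothness and strict convexity.

Choose $r_1<r_2<1$ so that $|x|^2$ is strictly $\mathrm g$-convex for
$|x|\ge r_1$. On $r_1\le|x|\le1$, replace $\psi$ by its regularized maximum with
$A(|x|^2-r_2^2)$. For large $A$, this equals $\psi$ near $|x|=r_1$ and equals
the second function near $|x|=1$. Continuing by the second function, we obtain
a proper, strictly convex function on $\R^2$, which we still call $\psi$. It
has exactly one critical point $x_0$, and $x_0\in B$.

On a small ball $|x-x_0|\le r_3$, the function $|x-x_0|^2$ is strictly
$\mathrm g$-convex, and $\psi-\psi(x_0)\ge2c|x-x_0|^2$ for some $c>0$. There we
replace $\psi$ by its regularized maximum with
$\psi(x_0)+c|x-x_0|^2+cr_3^2/2$, using a small regularization width. This does
not change $\psi$ near $|x-x_0|=r_3$, and makes it an increasing affine
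function of $|x-x_0|^2$ near $x_0$. A suitable increasing function of $\psi$ is
now a strictly convex foliation.
\end{proof}

\section{Necessity of convexity}

One might hope to do without convexity by using better transmission conditions.
We now show that no local choice achieves this.

A \emph{local sweep of width $\delta$} along $\sigma$ is one double sweep, from
zero initial guess, on subdomains as in Section~\ref{sec:setting} with
\[
 s_{j-1}-s_j\le\delta,\qquad s_{J-1}\le-1/\delta .
\]
The levels may depend on $k$ but not on the medium. Arbitrary linear
transmission conditions are allowed on \emph{both} sides of each subdomain, and
they may differ between the two sweeps. We only require that those on
$\Gamma_{s_j}$ be determined by $k$ and by the medium in $D_{s_j+\delta}$. For
such a method, put
\[
 \operatorname{err}_k(n):=\sup_{f\ne0}\frac{\|u-\tilde u\|_{1,k}}{\|u\|_{1,k}},
\]
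with the value $\infty$ if a subdomain problem is not uniquely solvable. A ray
$\gamma$ is \emph{returning} if
\[
 \sigma(\gamma(t_1))>\max\{\sigma(\gamma(t_0)),\sigma(\gamma(t_2))\}
 \qquad\text{for some }t_0<t_1<t_2 .
\]

\begin{theorem}\label{thm:return}
Let $n$ be nontrapping, and suppose that $\sigma$ has a returning ray. Then
there are $\varrho\in C_c^\infty(B;\R)$ and $c,\delta_0,k_0>0$ such that every
local sweep of width $\delta\le\delta_0$ satisfies
\[
 \max\{\operatorname{err}_k(n),\operatorname{err}_k(n+\varrho/k)\}\ge c,\qquad k\ge k_0 .
\]
\end{theorem}

\begin{proof}
Take $t_1$ to be a maximum point of $\sigma\circ\gamma$ on $[t_0,t_2]$. Since
$|x|^2$ is strictly convex along rays where $|x|\ge1$, we have
$\gamma(t_1)\in B$. Choose $s<s'<\sigma(\gamma(t_1))$ with
$\gamma(t_0),\gamma(t_2)\in D_s$. Let $\varrho\ge0$ be small, supported in
$B\setminus\overline{D_{s'}}$, and positive at $\gamma(t_1)$. Put
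$n^\sharp=n+\varrho/k$, and choose $\delta_0$ so that $s+2\delta_0<s'$ and
$s>-1/\delta_0$.

\emph{The method cannot distinguish the two media.} Let $f$ be supported in
$D_s$, and let $s_j$ be the smallest level that is at least $s$. Then
$s_j\le s+\delta$. The forward sweep gives zero in
$\Omega_1,\dots,\Omega_j$. So the output in $D_{s_j}$ is determined by $f$ and
by the medium in $D_{s+2\delta}$. The outputs for $n$ and $n^\sharp$ therefore
agree in $D_s$. It remains to find $f$ for which the exact solutions
$u,u^\sharp$ satisfy
\begin{equation}\label{eq:sep}
 \|u\|_{1,k}+\|u^\sharp\|_{1,k}\le Ck,\qquad\|u-u^\sharp\|_{L^2(D_s)}\ge c .
\end{equation}

\emph{Two Gaussian beams.} For nontrapping $n$ and large $k$, the outgoing
resolvent $\mathcal R$ maps compactly supported $L^2$ sources to solutions with
$\|\mathcal Rh\|_{1,k}\le C\|h\|_{L^2}$, where $C$ depends on the support
\cite{Burq}. By a Neumann series, the same holds for $n^\sharp$ if $\varrho$ is
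small.

Follow $\gamma$ from a time shortly before $t_0$ until it is far outside $B$.
On a thin immersed tube about this segment there is a Gaussian beam
$U=k^{(d-1)/4}Ae^{ik\phi}$ \cite{Ral}. Its phase is real on $\gamma$, with
$\nabla\phi=\gamma'$ there and $\im\phi\ge c\,\mathrm{dist}^2$. Its amplitude
does not vanish on $\gamma$, and
\[
 \nabla\phi\cdot\nabla\phi-n=O(\mathrm{dist}^3),\qquad
 2\nabla\phi\cdot\nabla A+A\Delta\phi=O(\mathrm{dist}).
\]
Contributions are added where the tube overlaps itself. Then
$\|\mathcal LU\|_{L^2}=O(k^{1/2})$. Let $\theta(t)$ solve
$2\theta'=\varrho(\gamma)$, $\theta(t_0)=0$, and put $U^\sharp=e^{i\theta}U$ on
the tube. Since $2\nabla\theta\cdot\nabla\phi-\varrho=O(\mathrm{dist})$, we
also have $\|(\mathcal L-k\varrho)U^\sharp\|_{L^2}=O(k^{1/2})$.

Let $\chi(t)$ rise from $0$ to $1$ just before $t_0$, and return to $0$ at the
far end of the segment. Then
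\[
 \mathcal L(\chi U)=f+f_{\rm out}+O_{L^2}(k^{1/2}),
\]
where $f$ and $f_{\rm out}$ are the commutator terms at the two ends. The
source $f$ is supported in $D_s$, and it is the same for the beam $U^\sharp$.

The source $f_{\rm out}$ has no effect in $B$. Indeed, for $x\in B$ and $y$ in
its support, the $y$-gradient of the phase $|x-y|+\phi(y)$ has nonzero real
part, because the beam is moving away from $B$. Integration by parts shows that
the free outgoing solution $\mathcal R_0f_{\rm out}$ is $O(k^{-\infty})$ in
$B$, with its derivatives. The same is then true, in the norm
$\|\cdot\|_{1,k}$, of
\[
 \mathcal Rf_{\rm out}=\mathcal R_0f_{\rm out}
 +\mathcal R\big(k^2(n-1)\mathcal R_0f_{\rm out}\big).
\]
This argument applies to $n^\sharp$ as well. Consequently
\[
 \|u-\chi U\|_{1,k}+\|u^\sharp-\chi U^\sharp\|_{1,k}=O(k^{1/2}).
\]
The ray is not closed, so the segment has only finitely many
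self-intersections. Near $t_2$, choose a point of $\gamma$ in $D_s$ that is not
one of them. There $0<\theta<\pi$ if $\varrho$ is small. On a small ball about
this point, $\|U-U^\sharp\|_{L^2}\ge c$. This proves \eqref{eq:sep}.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $n$ be a nontrapping medium and $\sigma$ a foliation. The following are
equivalent.
\begin{enumerate}
\item[(a)] The foliation $\sigma$ is strictly convex for $n$.
\item[(b)] There is a $C^\infty$ neighborhood $\mathcal U$ of $n$, in the set
of media, such that for every $\delta>0$ some local sweep of width $\delta$
along $\sigma$ satisfies
$\sup_{\tilde n\in\mathcal U}\operatorname{err}_k(\tilde n)\to0$ as
$k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sweep} shows that (a) implies (b). Suppose that (a) fails.
Then $\partial_s(G/b)\xi\cdot\xi\ge0$ for some $\xi\ne0$ at a point of some
leaf $\Gamma_{\underline s}$, and this point lies in $B$. Let
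$\chi\in C_c^\infty(B\setminus\{x_0\})$ equal $1$ near it, and put
$n_1=n\exp(-h\chi\cdot(\sigma-\underline s))$ with small $h>0$. For $n_1$ we
have $\partial_s(G/b)\xi\cdot\xi>0$ at this point. Along the corresponding
tangent ray, $\sigma$ has a strict local maximum, so this ray is returning.

Nontrapping is an open condition, because by compactness all rays starting in
$\overline B$ leave $B_2$ within a fixed time. For small $h$, the medium $n_1$
is therefore nontrapping and lies in the interior of any given $\mathcal U$. So
$n_1+\varrho/k\in\mathcal U$ for large $k$, and Theorem~\ref{thm:return}
contradicts (b).
\end{proof}

Theorem~\ref{thm:2d} does not extend to three dimensions. A nontrapping
manifold of dimension four without strictly convex functions was constructed in
\cite{BR}. Here we need a three-dimensional medium, and an actual returning
ray.

\begin{proposition}\label{prop:3d}
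In $\R^3$ there are nontrapping media, arbitrarily close to $1$ in the maximum
norm, for which every foliation has a returning ray. For these media,
Theorem~\ref{thm:return} applies to every foliation.
\end{proposition}

\begin{proof}
Let $\gamma_1$ be a smooth loop in $B\cap\{x_2=0,\ x_3\ge0\}$, symmetric about
the $x_3$-axis, of the following shape. It leaves the origin along a straight
segment in the direction $(1,0,1)$. It then turns through the angle $3\pi/2$
along an embedded arc $K_1$, whose curvature is positive except at its ends.
Finally it returns along the segment in the direction $(-1,0,1)$ from the
origin. A smoothed three-quarter circle will do for $K_1$. Let $\gamma_2$ and
$K_2$ be the images under $(x_1,x_2,x_3)\mapsto(x_2,x_1,-x_3)$, and let
$K=K_1\cup K_2$.

No line is tangent to $K$ at two different points. On one arc, two parallel
tangents occur only at points between which the arc turns through $\pi$, and
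these tangents are distinct lines. A line tangent to both arcs lies in both
planes, so it is the $x_3$-axis. But $K_1$ meets this axis only at a right
angle.

Parametrize the loops by arclength. Near $K$, let $\pi(x)$ be the nearest point
on the loops, and let $\gamma''(\pi(x))$ be the curvature vector there. With a
cutoff $\chi$ equal to $1$ near $0$, and small $h>0$, put
\[
 n_h(x)=1+2\chi\big(|x-\pi(x)|/h\big)\,(x-\pi(x))\cdot\gamma''(\pi(x))
\]
near $K$, and $n_h=1$ elsewhere. On the loops, $n_h=1$ and
$\nabla n_h=2\gamma''$, so both loops are rays. Moreover $|n_h-1|\le Ch$ and
$|\nabla n_h|\le C$.

Suppose that $n_h$ has a trapped ray for a sequence $h\to0$. A subsequence of
these rays converges in $C^1_{\rm loc}$ to a bounded unit speed curve $x(t)$,
$t\ge0$, which is straight wherever it avoids $K$. Let $Z$ be the closed set of
times at which $x(t)\in K$ and $x'(t)$ is tangent to $K$. Outside $Z$, the
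times with $x(t)\in K$ are isolated. So $x$ is a straight segment on each
component of the complement of $Z$. No component is unbounded, since $x$ is
bounded. No component lies between two points of $Z$, since $K$ has no double
tangent. Hence $Z$ contains a half line, on which $x$ moves along one arc with
continuous unit velocity. This is impossible for an arc of finite length. Thus
$n_h$ is nontrapping for small $h$.

Traversed in both directions, the loops leave the origin in the directions
$(\pm1,0,1)$ and $(0,\pm1,-1)$. These vectors span $\R^3$ and sum to zero. If
the origin is not the center of $\sigma$, then $\nabla\sigma(0)\ne0$ has a
positive product with one of them, and the corresponding loop is returning. If
the origin is the center, both loops are returning.
\end{proof}

\section{Conclusions}

For smooth nontrapping media, the ability of one double sweep with local
transmission conditions to act as a direct solver at high frequency is a
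geometric property of the sweeping fronts. If they are strictly convex with
respect to the rays, the Schur complements of the block LU factorization are
determined by the medium on the fronts, up to any power of $1/k$, and a PML
with very few unknowns computes them. If a ray returns, no local transmission
condition gives a single sweep with thin subdomains that is accurate for all
nearby media. In two dimensions, good fronts exist for every medium without a
closed ray, while in three dimensions they need not exist.

Our negative results concern one double sweep. They do not exclude fast
convergence of several sweeps, or of Krylov acceleration. It would be
interesting to relate the number of sweeps needed for thin subdomains to the
number of times a ray can return, and to carry Theorem~\ref{thm:sweep} over to
finite element discretizations fitted to the foliation.

\end{document}
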